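# Stochastic probing in polynomial time without ordered contention resolution schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic probing, elements are active independently, a probe reveals the state of one element, and every active element that is probed must be kept. The kept elements have to satisfy an *inner* constraint and the probed ones an *outer* constraint.

The general algorithms of Gupta and Nagarajan (IPCO'13) and Adamczyk (2015) need an *ordered* contention resolution scheme for the inner constraint, and such schemes have been built one class of constraints at a time. For arbitrary constraints the published guarantees deteriorate with the number $n$ of elements. The best of them, due to Zhang (2026), is proved for a policy defined by an exponential-size dynamic program.

We show that linear optimization over the inner constraint can replace the ordered scheme. For every downward-closed constraint with an optimization oracle, we give a polynomial-time strategy that collects an $\Omega(\log\log K/\log K)$ fraction of the omniscient optimum. Here $K\le n$ is the ratio of the expected active weight to that optimum, and the fraction is best possible. As a consequence, ordinary contention resolution schemes of constant balance give a constant approximation for non-negative submodular stochastic probing. We also show that the oracle is needed. Given only an independence oracle and a scheme of constant balance, any algorithm with at most $2^{\sqrt n}$ queries can be forced to lose a factor $\Omega(\log n/\log\log n)$ against the optimal strategy.

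## 1 Introduction

Gupta and Nagarajan [12] introduced stochastic probing as a common model for stochastic matching and sequential posted pricing. They rounded a linear relaxation using the contention resolution schemes (CR schemes) of Chekuri, Vondrák and Zenklusen [8]. Monotone submodular objectives were added by Adamczyk, Sviridenko and Ward [2], and non-negative ones by Adamczyk [1].

One would like to conclude that a constraint which is easy in the deterministic setting is also easy for probing. The reductions in [12, Theorem 3.4] and [1, Lemma 10] stop short of this. A CR scheme may inspect all active elements before it keeps any, whereas a probing strategy commits as it goes. Both papers therefore assume that the inner scheme is *ordered*, that is, greedy along a permutation. Yan's reduction from posted pricing to the correlation gap has a similar hypothesis [22, Theorem 3.2]. Later work constructed online and random-order schemes for matroids, knapsacks, matchings and matchoids [11, 3, 15, 17], each time using the structure of the constraint.

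For arbitrary constraints, the known results come from prophet and secretary problems. An online algorithm for values in $\{0,w_e\}$ yields a probing strategy: probe an element if the algorithm would accept it when active, and simulate the probe otherwise. In this way Rubinstein's secretary algorithm [19], which uses an optimization-type oracle, loses $O(\log^2 n)$. Rubinstein and Singla [20] improved the ratio to $O(\log n)$. Zhang [23] proved the tight bound $O(\log n/\log\log n)$ when the order can be chosen. His proof analyzes the optimal online policy, which is a recursion over exponentially many residual set systems.

In this paper we ask when the commitment can be handled in polynomial time at a price that does not depend on $n$. We first fix the notation.

#### The probing model

Let $E=\{1,\dots,n\}$. For $x\in[0,1]^E$, the random set $R(x)$ contains each $e$ independently with probability $x_e$. The set $A$ of active elements is distributed as $R(p)$. We are given two downward-closed families (independence systems) $\mathcal I^{in},\mathcal I^{out}\subseteq 2^E$. A strategy that has probed $Q$ holds the solution $S=Q\cap A$. It may probe $e\notin Q$ only if $Q+e\in\mathcal I^{out}$ and $S+e\in\mathcal I^{in}$.

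We write $\mathrm{OPT}$ for the largest expected objective value of a strategy. After deleting useless elements, all $p_e$ are positive and all singletons belong to both families.

Let $\mathcal P(\mathcal I)$ be the convex hull of the indicator vectors of $\mathcal I$. An *optimization oracle* for $\mathcal I$ returns a member of maximum weight for any given weights. It can test whether $B\in\mathcal I$. By giving the elements of $B$ a large weight, it can also find the best extension of $B$ inside a prescribed set. A polytope is *solvable* if linear functions can be maximized over it in polynomial time. Running times count oracle calls and operations on real numbers.

#### Submodular optimization

The objective is either linear, $w(S)=\sum_{e\in S}w_e$ with $w\geq 0$, or a non-negative submodular function $f$ given by a value oracle. As in [1] we take $f(\emptyset)=0$. We write $f(e\mid S)=f(S+e)-f(S)$, $F(x)=\mathbb E f(R(x))$ and $t^+=\max\{t,0\}$. The vector $p\cdot x$ is the coordinatewise product.

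#### Contention resolution schemes

**Definition 1 ([8]).** Let $\mathcal P\supseteq\mathcal P(\mathcal I)$ be a downward-closed polytope in $[0,1]^E$. A $(b,c)$-balanced CR scheme for $\mathcal P$ maps each $x\in b\mathcal P$ and $R\subseteq E$ to a random set $\pi_x(R)\in\mathcal I$ contained in $R\cap\operatorname{supp}(x)$, so that:

1. $\mathbb P[e\in\pi_x(R(x))\mid e\in R(x)]\ge c$ for all $e\in\operatorname{supp}(x)$;
2. $\mathbb P[e\in\pi_x(R)]\ge\mathbb P[e\in\pi_x(R')]$ whenever $e\in R\subseteq R'$.

### 1.1 Our contributions at a high level

For $K\ge1$ put
$$\psi(K)=\frac{\ln\ln(16K)}{\ln(16K)}.$$

#### 1.1.1 Probing via linear optimization

Consider a linear objective, an inner constraint $\mathcal I$, and no outer constraint. Define the omniscient value and the expected active weight by
$$\mathrm{OMN}=\mathbb E\max\{w(T):T\subseteq A,\ T\in\mathcal I\},\qquad W=\sum_{e}p_ew_e .$$
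Then $\mathrm{OPT}\le\mathrm{OMN}\le W\le n\cdot\mathrm{OMN}$.

**Theorem 1.** *Let $\mathcal I$ be any independence system given by an optimization oracle, and let $K\in[1,n]$ be a given number with $W\le K\cdot\mathrm{OMN}$. There is a polynomial-time probing strategy with*
$$\mathbb E\,w(S)\ \ge\ \frac{\psi(K)}{600}\cdot\mathrm{OMN}.$$

The choice $K=n$ is always valid. In that case the existence of such a strategy follows, up to the constant, from Zhang's theorem [23]. Theorem 1 attains his ratio in polynomial time, for instance for stable sets in perfect graphs. More importantly for us, its loss is constant whenever $K$ is constant.

The factor $\psi(K)$ is optimal even with unlimited computation, by the disjoint-groups example of [5]. Take $t^t$ groups of $t$ unit-weight elements with $p_e=1/t$, and allow only subsets of a single group. Then $W=t^t$ and $\mathrm{OMN}\ge t/2$. Every strategy is confined to one group after its first success, so it gets at most $2$. For both $K=t^t$ and $K=n=t^{t+1}$ we have $\psi(K)=\Theta(1/t)$.

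#### 1.1.2 Non-negative submodular optimization without ordered schemes

**Theorem 2.** *Consider a stochastic probing problem with a non-negative submodular objective. Suppose that:*

- *$\mathcal I^{in}$ has an optimization oracle, and a $(b,c_{in})$-balanced CR scheme for $\mathcal P(\mathcal I^{in})$ exists;*
- *$\mathcal I^{out}$ has a solvable relaxation $\mathcal P^{out}$ with a polynomial-time $(b,c_{out})$-balanced CR scheme.*

*Let $c=c_{in}c_{out}$. There is a probing strategy with running time $\mathrm{poly}(n,1/b,1/c)$ and expected value $\Omega\big(b\,c\,\psi(1/c)\big)\cdot\mathrm{OPT}$.*

With an ordered inner scheme, [1] obtains the ratio $\Theta(bc)$. Theorem 2 removes that hypothesis at the price of $\psi(1/c)$. The inner scheme is used only in the analysis, so it need not be efficient or even known. The algorithm of [1] already optimizes linear functions over a polytope built from $\mathcal P(\mathcal I^{in})$, so the oracle is a natural assumption there.

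#### 1.1.3 The oracle cannot be replaced by a CR scheme

In the deterministic setting, a solvable relaxation and an efficient CR scheme are all that is needed [8]. For probing they are not enough.

**Theorem 3.** *For infinitely many $n$ there are probabilities $p$, weights $w$, a partition matroid polytope $\mathcal P$, and a family of inner constraints $\mathcal I$ on $n$ elements with the following properties.*

1. *Each $\mathcal I$ satisfies $\mathcal P(\mathcal I)\subseteq\mathcal P$ and has a $(1,1/8)$-balanced CR scheme for $\mathcal P$.*
2. *Consider any randomized probing algorithm that accesses $\mathcal I$ through at most $2^{\sqrt n}$ independence queries and calls to this scheme. On some member of the family, with no outer constraint, its expected value is $O(\log\log n/\log n)\cdot\mathrm{OPT}$.*

In particular, no efficient black-box procedure turns a CR scheme and an independence oracle into an ordered scheme of comparable balance. The bound is tight up to the factor $\log\log n$.

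**Proposition 4.** *Consider a linear objective and no outer constraint. Given an independence oracle and a $(1,c)$-balanced CR scheme for a solvable relaxation of $\mathcal I$, a polynomial-time strategy gets $\Omega(c\,\psi(1/c)/\log n)\cdot\mathrm{OPT}$. For equal weights the factor $\log n$ can be dropped.*

#### 1.1.4 Techniques

We process weight classes from heavy to light. In each class we first compute a virtual solution by optimizing randomly perturbed weights. We then apply a few sweeps of Glauber dynamics to it and drive the last sweep by real probes. The dynamics need not mix. The analysis uses only that the virtual solution has large free energy and that a sweep cannot decrease the free energy.

Several ingredients have precedents.

- Turning an imaginary solution into a real one step by step goes back at least to [19]. Our last sweep is a variant of the simulate-then-replace procedure of Aminian, Niazadeh and Nuti [4]. That procedure starts from a sample of the stationary distribution, which we avoid.
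- Liu et al. [16] use the decrease of relative entropy to analyze Markov chains that mix slowly.
- Heavy-first processing is the principle of [20]. Exponential variables taken in decreasing order of scale, and comparisons of moment generating functions, are central in [23].
- Relating perturbed optima to partition functions is the idea of [14]. We pay for the optimizer's hindsight with the entropy of its choice, as in Russo and Zou [21].

We have not optimized constants. For matroids and matchoids the specialized schemes cited above are much better.

## 2 Optimization without ordered CR schemes

Theorems 1 and 2 both follow from the next lemma, which is proved in Section 3. For $K\ge1$, let $\Lambda=\Lambda(K)$ be the least power of two that is at least $\max\{16,\ln(16K)\}$. Then $\Lambda\le6\ln(16K)$, and so
$$16\exp(-\Lambda)\le\frac1K,\qquad \exp(\Lambda)\le(16K)^6,\qquad\frac{\ln\Lambda-1}{48\Lambda}\ge\frac{\ln \Lambda}{96\Lambda}\ge\frac{\psi(K)}{600}.\tag{1}$$

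**Lemma 5.** *Given an optimization oracle for $\mathcal I$, probabilities $p$, weights $w\geq 0$ and any $K\ge1$, there is a probing strategy with running time $\mathrm{poly}(n,K)$ and*
$$\mathbb E\,w(S)\ \ge\ \frac{\mathrm{OMN}\cdot\ln\Lambda-W/K}{48\Lambda}.$$

Theorem 1 is immediate from Lemma 5 and (1). The bound is linear in $\mathrm{OMN}$ and $W$, so it can be averaged over a random instance. This is how we prove Theorem 2.

#### Mathematical program

Let $\mathcal P=\{x\in\mathcal P^{out}:p\cdot x\in\mathcal P(\mathcal I^{in})\}$. This polytope is downward closed, and it is solvable by the equivalence of optimization and separation. We use Adamczyk's analysis of the measured continuous greedy algorithm of [10].

**Lemma 6 ([1, Lemmas 5 and 6]).** *For $\varepsilon>0$, in time $\mathrm{poly}(n,1/\varepsilon)$ one can find, with high probability, a point $x\in b\mathcal P$ with $F(p\cdot x)\ge(b\exp(-b)-\varepsilon)\,\mathrm{OPT}$.*

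Small probabilities cause no difficulty in evaluating $F(y)$ for $y\le p$. Order the elements by increasing $f(\{e\})$ and estimate each term of $F(y)=\sum_ey_e\,\mathbb E f(e\mid R(y)_{<e})$ separately. Here and below $R_{<e}$ is the part of $R$ that precedes $e$. Each sampled term has absolute value at most $np_ef(\{e\})\le n\,\mathrm{OPT}$.

#### Pruning on the fly

For $R\subseteq E$ define the weights
$$w^R_e=\mathbb E_A\big[f(e\mid A\cap R_{<e})^+\big].$$
The next lemma combines the simulated probes of [1], subsampling as in [9], and the independent-copy argument of [6].

**Lemma 7.** *Let a strategy probe only elements of $R$, and let $S$ be its solution. With polynomial overhead it can be turned into a strategy that obeys the same constraints and whose solution $S^\circ$ satisfies $\mathbb E f(S^\circ)\ge\frac16\mathbb E\,w^R(S)$.*

*Proof.* Let $C$ contain each element independently with probability $1/2$, and run the given strategy. When it requests a probe of $e$, let $m_e=f(e\mid S^\circ)^+$ for the current $S^\circ$. If $e\in C$ and $m_e>0$, probe $e$. Otherwise simulate the probe with a coin of bias $p_e$. In both cases report the outcome to the given strategy. The result is feasible because the constraints are downward closed.

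For the analysis we may take each simulated outcome to be the true state of the element. The set $Q$ of requested elements is then independent of $C$, and
$$\mathbb E f(S^\circ)=\tfrac12\,\mathbb E\sum_{e\in Q}p_em_e,\qquad\mathbb E\,w^R(S)=\mathbb E\sum_{e\in Q}p_ew^R_e .$$
Let $A'$ be an independent copy of $A$. Scan $Q\cap A'$ in increasing order, and build a set $Y$ by keeping each element whose current marginal value is positive. By submodularity,
$$\mathbb E f(Y)\ge\mathbb E\sum_{e\in Q\cap A'}f(e\mid A'\cap R_{<e})^+=\mathbb E\,w^R(S).$$
Again by submodularity,
$$\mathbb E f(S^\circ\cup Y)\le\mathbb E f(S^\circ)+\mathbb E\sum_{e\in Q\cap A'}m_e=3\,\mathbb E f(S^\circ).$$
Finally we use [7, Lemma 2.2]: if $g$ is non-negative submodular and a random set $T$ contains each element with probability at most $q$, then $\mathbb E g(T)\ge(1-q)g(\emptyset)$. Since $S^\circ\subseteq C$ and $C$ is independent of $Y$, we may apply it conditionally on $Y$, with $g=f(\cdot\cup Y)$ and $q=1/2$. Thus $\mathbb E f(S^\circ\cup Y)\ge\frac12\mathbb E f(Y)$, and the lemma follows. $\square$

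#### Using the CR schemes

*Proof of Theorem 2.* The algorithm has three steps.

1. Find $x$ by Lemma 6 with $\varepsilon=b/6$. Draw $R=R(x)$ and put $Q_0=\pi^{out}_x(R)$.
2. For each $e\in R$, let $\hat w_e$ be the average of $N$ simulated samples of the random variable defining $w^R_e$.
3. Take the strategy of Lemma 5 for the restriction of $\mathcal I^{in}$ to $Q_0$, with weights $\hat w$ and $K=1/c$. Run it through Lemma 7.

All probes lie in $Q_0\in\mathcal I^{out}$, so this is feasible. Fix $x$ and put
$$Z=\sum_ex_ep_e\,\mathbb E\,w^R_e .$$
The set $A\cap R$ is distributed as $R(p\cdot x)$, so $Z\ge F(p\cdot x)=\Omega(b)\cdot\mathrm{OPT}$.

Let $\mathrm{OMN}$ and $W$ refer to the random instance of step 3. The estimates are unbiased, and $w^R_e$ does not depend on whether $e\in R$. Hence $\mathbb EW\le Z$. The set $Q_0\cap\pi^{in}_{p\cdot x}(A\cap R)$ is available to the omniscient optimum, so
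$$\mathbb E\,\mathrm{OMN}\ge\sum_ex_e\,\mathbb E\Big[w^R_e\cdot\mathbb P[e\in\pi_x^{out}(R)\mid R]\cdot\mathbb P[e\in\pi_{p\cdot x}^{in}(A\cap R)\mid R]\ \Big|\ e\in R\Big].$$
The three factors are non-negative and nonincreasing in $R-e$. Their conditional means are at least $\mathbb E\,w^R_e$, $c_{out}$ and $p_ec_{in}$. As in [8, 1], the FKG inequality gives $\mathbb E\,\mathrm{OMN}\ge cZ$. By Lemma 5 and (1),
$$\mathbb E\,\hat w(S)\ge\frac{cZ\ln\Lambda-cZ}{48\Lambda}\ge\frac{c\,\psi(1/c)}{600}\,Z .$$

The samples for $\hat w_e$ lie in $[0,f(\{e\})]$ and are independent of $A$. Also $S\subseteq A$ and $p_ef(\{e\})\le\mathrm{OPT}$. Therefore
$$\mathbb E\,|\hat w(S)-w^R(S)|\le\sum_e p_ef(\{e\})/\sqrt N\le n\,\mathrm{OPT}/\sqrt N .$$
For a suitable $N=\mathrm{poly}(n,1/b,1/c)$, this is at most half of the preceding bound. Lemma 7, applied conditionally on $R$, $Q_0$ and $\hat w$, completes the proof. $\square$

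## 3 A probing strategy for an arbitrary independence system

In this section we prove Lemma 5. Entropy $H$ is measured with natural logarithms.

#### Preprocessing

Discard the elements of weight zero, and call $e$ *rare* if $p_e<1/(2n)$. Probing the rare elements until the first success reaches each of them with probability at least $1/2$. It therefore earns at least half of the omniscient value of the rare elements.

For the remaining elements, with omniscient value $\mathrm{OMN}'$, we construct a strategy with
$$3\Lambda\,\mathbb E\,w(S)\ \ge\ \tfrac18\,\mathrm{OMN}'\ln\Lambda-2\exp(-\Lambda)W.\tag{2}$$
The omniscient value is subadditive over the two parts. So choosing one of the two strategies by a fair coin proves Lemma 5, by (1).

From now on no element is rare. In particular $w_e\le2nW$ for all $e$.

Round the weights down to powers of two. Let $u_1>\dots>u_L$ be the resulting values, and let $E_1,\dots,E_L$ be the corresponding *levels*. We use the notation $E_{<j}$, $E_{\ge j}$ and so on for unions of levels.

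Let $X=(X_e)_{e\in E}$ be independent exponential variables of mean $1$. For $e\in E_l$ and $j\le l$, the *score* of $e$ at stage $j$ is
$$\xi^j_e=\frac{u_l}{2}\left(X_e+\ln\Big(\frac{\Lambda p_e}{4}\Big(1+\frac{u_l}{u_j}\Big)\Big)\right).$$
The score grows slightly as the stage approaches the level of $e$. This growth will pay for discarding $X$ and drawing it afresh at each stage.

For $B\in\mathcal I$ with $B\subseteq E_{<j}$, define
$$v_j(B,X)=\max\{\xi^j(T):T\subseteq E_{\ge j},\ B\cup T\in\mathcal I\},\qquad V_j(B)=\mathbb E\,v_j(B,X).$$
Thus $V_{L+1}=0$. One oracle call computes $v_j(B,X)$, and this value is nonincreasing in $B$.

The set $\{e:X_e\ge\ln(1/p_e)\}$ is distributed as $A$. Each of its elements has $\xi^1_e\ge\frac{w_e}{4}\ln\frac\Lambda4\ge\frac{w_e}{8}\ln\Lambda$. Hence
$$V_1(\emptyset)\ge\tfrac18\,\mathrm{OMN}'\ln\Lambda.\tag{3}$$

At the outset we draw $N$ independent copies of $X$, and we let $\hat V_j(B)$ be the average of $v_j(B,\cdot)$ over them. The same copies serve all $B$, so $\hat V_j$ is also nonincreasing. The following routine estimate is proved in Appendix A.

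**Lemma 8.** *For some $N=\mathrm{poly}(n,K)$, the error $\delta=\max_{j,B}|\hat V_j(B)-V_j(B)|$ satisfies $2n\,\mathbb E\delta\le\exp(-\Lambda)W$.*

#### Random selection procedure

Algorithm 1 handles one level. Its input is a set $D$ of unprobed elements, a downward-closed family $\mathcal J\subseteq2^D$, a nonincreasing function $U:\mathcal J\to\mathbb R$, and a starting set $G\in\mathcal J$.

Write $\Lambda=2^m$. For $i=0,\dots,m$ put
$$\theta_i=2^i,\qquad\beta_i=\tfrac12\big(1+\theta_i/\Lambda\big).$$
We use a random index $\iota\in\{0,\dots,m\}$ with $\mathbb P[\iota\le i]=\beta_i$. Thus $\mathbb P[\iota=0]=\beta_0\ge1/2$, and $\mathbb P[\iota=i]=\theta_i/(4\Lambda)$ for $i\ge1$.

---

**Algorithm 1.** $\mathrm{Anneal}(D,\mathcal J,U,G)$

1. Draw $\iota$ and set $T\leftarrow G$.
2. For $i=m,m-1,\dots,\iota$, perform *sweep $i$*. That is, for each $e\in D$ in a fixed order:
   - Set $T\leftarrow T-e$.
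   - If $T+e\in\mathcal J$, let $\lambda=\theta_ip_e\exp\big(\beta_i(U(T+e)-U(T))\big)$. Otherwise let $\lambda=0$. Put $a=\lambda/(1+\lambda)$.
   - If $i>\iota$, add $e$ to $T$ with probability $a$.
   - If $i=\iota$, probe $e$ with probability $a/(\theta_ip_e)$. If a probe is made and succeeds, add $e$ to $T$. In every other case add $e$ to $T$ with probability $(a-a/\theta_i)/(1-a/\theta_i)$.
3. Return $T$.

---

Since $U$ is nonincreasing, $a\le\theta_ip_e$, so all the probabilities are valid. Only the last sweep probes, and it visits each element once. The successfully probed elements therefore stay in $T$. A probe of $e$ is made only when $T+e\in\mathcal J$. The other members of $T$ are virtual: they take up room but earn nothing.

---

**Algorithm 2.** The probing strategy

1. Set $B_1\leftarrow\emptyset$.
2. For $j=1,\dots,L$:
   - Draw a fresh $X$. Find a set $T^*$ that attains $v_j(B_j,X)$ and contains only elements of positive score. Put $G=T^*\cap E_j$.
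   - Let $\mathcal J=\{T\subseteq E_j:B_j\cup T\in\mathcal I\}$ and $U(T)=\hat V_{j+1}(B_j\cup T)/u_j$.
   - Set $B_{j+1}\leftarrow B_j\cup\mathrm{Anneal}(E_j,\mathcal J,U,G)$.

---

Whenever $e$ is probed, the current solution together with $e$ lies in a set $B_j\cup T+e\in\mathcal I$. So Algorithm 2 is a feasible strategy, and it runs in time $\mathrm{poly}(n,K)$.

#### Analysis

We first show that Algorithm 1 converts free energy into successful probes.

**Lemma 9.** *Let $G\in\mathcal J$ be a random set independent of the states of the elements of $D$. Let $T$ be the output of Algorithm 1, and let $S$ be the set of its successful probes. Then*
$$H(G)+\mathbb E\sum_{e\in G}\ln(\Lambda p_e)+\mathbb E\,U(G)\ \le\ 3\Lambda\,\mathbb E|S|+\exp(-\Lambda)\sum_{e\in D}p_e+\mathbb E\,U(T).$$

*Proof.* Let $T_{m+1}=G$, and let $T_i$ be obtained from $T_{i+1}$ by sweep $i$ performed without probes. Put $n_i=\mathbb E|T_i|$.

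In the probing sweep, given the past, $e$ is probed successfully with probability $a/\theta_i$ and enters $T$ with total probability $a$. So conditionally on $\iota=i$, the output is distributed as $T_i$ and the expected size of $S$ is $n_i/\theta_i$. Therefore
$$\mathbb E\,U(T)=\sum_{i=0}^m\mathbb P[\iota=i]\,\mathbb E\,U(T_i),\qquad\mathbb E|S|\ge\frac{n_0}{2}+\frac1{4\Lambda}\sum_{i=1}^mn_i.\tag{4}$$

For a random set $Y\in\mathcal J$ define the free energy
$$\Phi_i(Y)=H(Y)+\mathbb E\sum_{e\in Y}\ln(\theta_ip_e)+\beta_i\,\mathbb E\,U(Y).$$
The left side of the lemma is $\Phi_m(G)$.

We claim that an update of sweep $i$ does not decrease $\Phi_i$. The update of $e$ leaves $Y-e$ unchanged. Fix a value of $Y-e$, and let $q$ be the conditional probability that $e\in Y$. By the chain rule for entropy, the contribution to $\Phi_i$ that depends on $q$ is proportional to
$$-q\ln q-(1-q)\ln(1-q)+q\ln\lambda .$$
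This is maximized at $q=\lambda/(1+\lambda)$, which is the value set by the update. If $\lambda=0$, then $q=0$ both before and after. This proves the claim, and so $\Phi_i(T_{i+1})\le\Phi_i(T_i)$.

For $i\ge1$ we also have the identity
$$\Phi_i(T_i)=\Phi_{i-1}(T_i)+n_i\ln2+\mathbb P[\iota=i]\,\mathbb E\,U(T_i).$$
Alternating the inequality and the identity gives
$$\Phi_m(G)\le\sum_{i=1}^m\Big(n_i\ln2+\mathbb P[\iota=i]\,\mathbb E\,U(T_i)\Big)+\Phi_0(T_0).\tag{5}$$

For positive numbers $z_e$, Jensen's inequality gives
$$H(Y)+\mathbb E\sum_{e\in Y}\ln z_e\le\ln\sum_{Y'\subseteq D}\prod_{e\in Y'}z_e\le\sum_{e\in D}z_e .$$
Taking $z_e=p_e\exp(-\Lambda)$ yields
$$\Phi_0(T_0)\le\Lambda n_0+\exp(-\Lambda)\sum_{e\in D}p_e+\mathbb P[\iota=0]\,\mathbb E\,U(T_0).$$
Substitute this into (5), and use (4) together with $\ln2\le3/4$. $\square$

It remains to show that the starting set has enough free energy. It was chosen with knowledge of the scores of all later levels, and those scores are then thrown away. To bound the damage we use an inequality in the spirit of Maurey's property $(\tau)$ for the exponential measure [18].

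**Lemma 10.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be nondecreasing and $a_i$-Lipschitz in coordinate $i$, where $0\le a_i<1$. Put $s_i=-\ln(1-a_i)$. If $X_1,\dots,X_d$ are independent exponential variables of mean $1$, then*
$$\mathbb E\exp\big(\varphi(X-s)\big)\le\exp\big(\mathbb E\,\varphi(X)\big).$$

*Proof.* Let $d=1$. We may assume $\varphi(0)=0$. Put $g=\exp(\varphi)-1$. Then $g\le0$ on $(-\infty,0]$ and $g\ge0$ on $[0,\infty)$. Also $\mathbb E g(X)<\infty$, because $a<1$. Integration by parts gives $\mathbb E\varphi'(X)=\mathbb E\varphi(X)$ and
$$\mathbb E g(X)=\mathbb E g'(X)=\mathbb E\big[\varphi'(X)(1+g(X))\big]\le\mathbb E\varphi(X)+a\,\mathbb E g(X).$$
By memorylessness,
$$\mathbb E g(X-s)\le\mathbb P[X\ge s]\,\mathbb E g(X)=(1-a)\,\mathbb E g(X)\le\mathbb E\varphi(X).$$
Hence $\mathbb E\exp(\varphi(X-s))\le1+\mathbb E\varphi(X)\le\exp(\mathbb E\varphi(X))$.

For $d>1$, apply this bound to the last coordinate with the others fixed. Then apply induction to $y\mapsto\mathbb E\varphi(y,X_d)$, which satisfies the same hypotheses. $\square$

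**Lemma 11.** *Fix $j$ and $B_j=B$, and let $G$ be the starting set computed in Algorithm 2. Then*
$$V_j(B)\le u_j\Big(H(G)+\mathbb E\sum_{e\in G}\ln(\Lambda p_e)\Big)+\mathbb E\,V_{j+1}(B\cup G).$$

*Proof.* For a fixed $g\subseteq E_j$ with $B\cup g\in\mathcal I$, define
$$Z_g=\prod_{e\in g}\Big(\exp(\xi^j_e/u_j)\,\mathbf 1[\xi^j_e>0]\Big)\cdot\exp\Big(\frac1{u_j}\max\{\xi^j(T):T\subseteq E_{>j},\ B\cup g\cup T\in\mathcal I\}\Big).$$
The factors are independent. By the choice of $T^*$ we have $Z_G=\exp(v_j(B,X)/u_j)$.

For $e\in g$ we have $\xi^j_e/u_j=(X_e+d_e)/2$ with $d_e=\ln(\Lambda p_e/2)$. The expectation of its factor is therefore at most
$$\int_0^\infty\exp(y/2)\exp(d_e-y)\,dy=\Lambda p_e .$$

For the last factor, let $\varphi(X)=v_{j+1}(B\cup g,X)/u_j$. The defining formula makes sense for all real vectors $X$. Take $e\in E_l$ with $l>j$, and put $r=u_l/u_j\le1/2$. In coordinate $e$, the function $\varphi$ is nondecreasing and $(r/2)$-Lipschitz, so we set $s_e=-\ln(1-r/2)$. Since $u_l/u_{j+1}\ge2r$,
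$$1+r\le(1+2r)(1-r/2)\le(1+u_l/u_{j+1})\exp(-s_e).$$
This says that $\xi^j_e$ evaluated at $X_e$ is at most $\xi^{j+1}_e$ evaluated at $X_e-s_e$. So the last factor is at most $\exp(\varphi(X-s))$, and Lemma 10 gives
$$\mathbb E Z_g\le M_g:=\prod_{e\in g}(\Lambda p_e)\cdot\exp\big(V_{j+1}(B\cup g)/u_j\big).$$

Let $\mu$ be the law of $G$. By Jensen's inequality,
$$\mathbb E\ln\frac{\mu(G)Z_G}{M_G}\le\ln\mathbb E\frac{\mu(G)Z_G}{M_G}\le\ln\sum_g\frac{\mu(g)\,\mathbb E Z_g}{M_g}\le0 .$$
The left side equals $V_j(B)/u_j-H(G)-\mathbb E\ln M_G$, which proves the lemma. $\square$

**Approximation guarantee.** Let $S_j$ be the set of successful probes in level $j$. Condition on the samples defining $\hat V$ and on stages $1,\dots,j-1$. The states of the elements of $E_j$ are independent of this information and of the fresh vector $X$.

Apply Lemma 11, replace $V_{j+1}$ by $\hat V_{j+1}$, apply Lemma 9, and replace $\hat V_{j+1}$ by $V_{j+1}$ again. With conditional expectations, this gives
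$$V_j(B_j)\le3\Lambda u_j\,\mathbb E|S_j|+\exp(-\Lambda)\sum_{e\in E_j}p_eu_j+\mathbb E\,V_{j+1}(B_{j+1})+2\delta .$$
Take expectations and sum over the $L\le n$ stages. The terms $V_j$ telescope, and Lemma 8 yields
$$V_1(\emptyset)\le3\Lambda\,\mathbb E\,w(S)+2\exp(-\Lambda)W .$$
Together with (3), this is (2). Lemma 5 is proved, and with it Theorems 1 and 2. $\square$

## 4 Lower bound for black-box CR schemes

In this section we prove Theorem 3. As in the layered constructions of [20, 23], the choices made in heavy levels determine what is allowed in light levels. Those constructions penalize a bad arrival order. Here the order is free and the obstacle is computational: the scheme rarely returns a set that contains what we have already committed to. This resembles the inaccessible entropy of [13].

#### Construction

For an integer $L\ge2$ let
$$h=(50L^2)^{3L},\qquad k_1=2Lh,\qquad k_{j+1}=50L^2k_j .$$
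For $j=1,\dots,L$, level $E_j$ has $12Lk_j$ elements, each with probability $1/(12L)$ and weight $1/k_j$. Then $W=L$ and $h\le n\le h^{4/3}$. In particular $L=\Theta(\log n/\log\log n)$. Let
$$\mathcal P=\Big\{x\in[0,1]^E:\sum_{e\in E_j}x_e\le k_j\text{ for all }j\Big\},$$
and note that $p\in\mathcal P$. For $S\subseteq E$ write $S_j=S\cap E_j$. Call level $j$ *large* in $S$ if $|S_j|>k_j/L$.

A *key of length $j$*, for $0\le j\le L$, is a set $\kappa\subseteq E_{\le j}$ with $|\kappa\cap E_i|\le k_i$ for all $i$. Keys of different lengths are regarded as different. For $i\le j$, the *prefix* $\kappa|_i$ is the key $\kappa\cap E_{\le i}$ of length $i$. Each key receives an independent, uniformly random coloring $\chi_\kappa:E\to\{0,1\}$.

A set $S$ belongs to $\mathcal I$ if $|S_j|\le k_j$ for all $j$ and every pair $j<l$ of large levels has a *witness*. A witness is a key $\kappa$ of length $l-1$ such that
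$$S_j\subseteq\kappa,\qquad\chi_{\kappa|_j}\text{ is constant on }S_j,\qquad\chi_\kappa\text{ is constant on }S_l .$$
This family is downward closed, and $\mathcal P(\mathcal I)\subseteq\mathcal P$. The family of constraints in Theorem 3 consists of all outcomes of the colorings.

#### The CR scheme

Given $R$, first remove the elements outside $\operatorname{supp}(x)$. In each level keep a uniformly random subset of $R_j$ of size $\min\{k_j,|R_j|\}$. This gives a key $T$ of length $L$. Label each $e\in T_j$ with the pair $\big(\chi_{T|_{j-1}}(e),\chi_{T|_j}(e)\big)$, and return one of the four label classes, chosen uniformly.

The output belongs to $\mathcal I$, because $T|_{l-1}$ is a witness for any pair $j<l$. An element of $R_j$ is returned with probability $\frac14\min\{1,k_j/|R_j|\}$, which is nonincreasing in $R$.

Let $x\in\mathcal P$ and $Y=|R(x)_j-e|$, so that $\mathbb EY\le k_j$. By Jensen's inequality,
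$$\mathbb E\min\Big\{1,\frac{k_j}{1+Y}\Big\}\ge\mathbb E\frac{k_j}{k_j+Y}\ge\frac12 .$$
The scheme is therefore $(1,1/8)$-balanced. Taking $x=p$ shows that $\mathrm{OMN}\ge L/8$. Theorem 1 with $K=8$ then gives $\mathrm{OPT}=\Omega(L)$ for every outcome of the colorings.

#### Analysis

Fix an algorithm that makes at most $q\le2^{\sqrt n}$ queries. Append one more independence query, on its final solution $S$. We say that a call to the scheme *opens* the keys $T|_0,\dots,T|_L$.

Consider a modified experiment in which independence queries accept only opened keys as witnesses. If the algorithm tries to exceed $q$ queries, we stop it and make the final query. Given the history of this experiment, including the colorings of the opened keys, the colorings of the unopened keys and the states of the unprobed elements keep their original product distribution.

**The two experiments rarely differ.** Run both with the same colorings, states and coins. They can first differ only at an independence query on a set $S'$ for which, for some large level $l\ge2$, the coloring of an unopened key of length $l-1$ is constant on $S'_l$.

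There are at most $2^{|E_{<l}|}\le2^{24Lk_{l-1}}$ keys of that length. For each unopened one, the coloring is constant on $S'_l$ with probability at most $2^{-k_l/L}=2^{-50Lk_{l-1}}$. A union bound over keys, levels and queries shows that the experiments differ with probability at most $(q+1)L2^{-h}$.

**Two large levels are unlikely.** In the modified experiment, suppose that the final set $S$ is accepted and has two large levels $j<l$. Then some opened key $\kappa$ of length $j$ contains $S_j$, and $\chi_\kappa$ is constant on $S_j$.

Put $h_j=k_j/(2L)\ge h$, so that $|S_j|>2h_j$. Let $S'$ be the solution at the moment when $\kappa$ was first opened. Solutions only grow, so one of the following happened.

- We had $|S'_j|>h_j$, and the newly revealed coloring $\chi_\kappa$ was constant on $S'_j$. This has conditional probability at most $2^{-h_j}$.
- At least $h_j$ of the elements of $\kappa\cap E_j$ that were unprobed at that moment are active. This has conditional probability at most
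$$\binom{k_j}{h_j}(12L)^{-h_j}\le\Big(\frac{3k_j}{12Lh_j}\Big)^{h_j}=2^{-h_j}.$$

At most $qL$ keys of positive length are opened, so the total probability is at most $2qL2^{-h}$.

**Conclusion.** A feasible set has weight at most $L$. If it has at most one large level, its weight is at most $2$. Hence in the original experiment
$$\mathbb E\,w(S)\le2+(3q+1)L^22^{-h}=2+o(1),$$
because $h\ge n^{3/4}$. Some fixed outcome of the colorings satisfies the same bound. Since $\mathrm{OPT}=\Omega(L)$, Theorem 3 follows. $\square$

## References

[1] M. Adamczyk. Non-negative submodular stochastic probing via stochastic contention resolution schemes. arXiv preprint, August 2015.

[2] M. Adamczyk, M. Sviridenko, J. Ward. Submodular stochastic probing on matroids. STACS 2014.

[3] M. Adamczyk, M. Włodarczyk. Random order contention resolution schemes. FOCS 2018.

[4] M. R. Aminian, R. Niazadeh, P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

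[5] M. Babaioff, N. Immorlica, R. Kleinberg. Matroids, secretary problems, and online mechanisms. SODA 2007.

[6] D. Bradac, S. Singla, G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. APPROX/RANDOM 2019.

[7] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.

[8] C. Chekuri, J. Vondrák, R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. SIAM J. Comput. 43(6), 2014.

[9] M. Feldman, C. Harshaw, A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. COLT 2017.

[10] M. Feldman, J. Naor, R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS 2011.

[11] M. Feldman, O. Svensson, R. Zenklusen. Online contention resolution schemes. SODA 2016.

[12] A. Gupta, V. Nagarajan. A stochastic probing problem with applications. IPCO 2013.

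[13] I. Haitner, O. Reingold, S. Vadhan, H. Wee. Inaccessible entropy. STOC 2009.

[14] T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. ICML 2012.

[15] E. Lee, S. Singla. Optimal online contention resolution schemes via ex-ante prophet inequalities. ESA 2018.

[16] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. FOCS 2024.

[17] C. MacRury, P. Nuti, J. Vondrák. Prophet inequalities and online contention resolution for matchoids. arXiv:2609.20939, 2026.

[18] B. Maurey. Some deviation inequalities. Geom. Funct. Anal. 1, 1991.

[19] A. Rubinstein. Beyond matroids: Secretary problem and prophet inequality with general constraints. STOC 2016.

[20] A. Rubinstein, S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

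[21] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[22] Q. Yan. Mechanism design via correlation gap. SODA 2011.

[23] H. Zhang. Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880, 2026.

## A Omitted proofs

*Proof of Lemma 8.* Since $w_e\le2nW$, we have
$$0\le v_j(B,X)\le nW\sum_e(X_e+\ln\Lambda).$$
Put $\sigma=2n^2W\ln\Lambda$ and $\zeta=v_j(B,X)/\sigma$. Then $0\le\zeta\le\frac12+\frac1{2n}\sum_eX_e$, and so
$$\mathbb E\exp(\zeta)\le\exp(1/2)\Big(1-\frac1{2n}\Big)^{-n}\le4 .$$
For $|t|\le1$ we have $\exp(t\zeta)\le1+t\zeta+t^2\exp(\zeta)$. Hence $\ln\mathbb E\exp\big(t(\zeta-\mathbb E\zeta)\big)\le4t^2$.

There are at most $n2^n$ pairs $(j,B)$ with $j\le L$, and two possible signs of the error. For $t=1/\sqrt N$, Jensen's inequality and the independence of the samples give
$$\exp\big(tN\,\mathbb E\delta/\sigma\big)\le\mathbb E\exp(tN\delta/\sigma)\le2n2^n\exp(4Nt^2).$$
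Thus $\mathbb E\delta\le6n\sigma/\sqrt N$. It suffices to take $\sqrt N\ge24n^4\exp(\Lambda)\ln\Lambda$, which is polynomial in $n$ and $K$ by (1). $\square$

*Proof of Proposition 4.* Maximize $Z=\sum_ew_ey_e$ over the points $y\le p$ of the relaxation. The marginals of the optimal strategy's solution are feasible, so $Z\ge\mathrm{OPT}$. Discard the elements with $y_e=0$. We may treat $y$ as the vector of activation probabilities: a requested probe of $e$ is carried out with probability $y_e/p_e$, and is otherwise reported as a failure.

Fix a set $D\subseteq E$ and let $G=\pi_y(R(y))\cap D$, where $R(y)$ is simulated. Then $\mathbb P[G=g]\le\prod_{e\in g}y_e$ for every $g$, and therefore
$$H(G)+\mathbb E\sum_{e\in G}\ln y_e\ge0 .$$
Also $\mathbb E|G|\ge c\sum_{e\in D}y_e$. Run Algorithm 1 with $\Lambda=\Lambda(1/c)$, $U=0$ and $\mathcal J=\mathcal I\cap2^D$. This needs only independence queries. By Lemma 9 and (1),
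$$\mathbb E|S|\ge\frac{c\ln\Lambda-\exp(-\Lambda)}{3\Lambda}\sum_{e\in D}y_e=\Omega\big(c\,\psi(1/c)\big)\sum_{e\in D}y_e .$$
For equal weights, take $D=E$.

For general weights, suppose first that the elements with $y_e<1/(2n)$ contribute at least $Z/4$ to the objective. Probing them until the first success earns at least $Z/8$.

Otherwise, delete these elements and those with $w_ey_e<Z/(2n)$. What remains contributes at least $Z/4$ and has weights in $[Z/(2n),2nZ]$. It splits into $O(\log n)$ classes, in each of which the weights differ by a factor of at most two. Take $D$ to be the class with the largest contribution. $\square$
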